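\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\def\dref#1{(\ref{#1})}
\def\eps{\varepsilon}
\begin{document}

\begin{center}
{\Large\bf Exact Order of the Containment Error of Linear Multi-Agent Systems under Adaptive Controllers with Leakage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm

{\noindent\small {\bf Abstract}: This paper determines how accurately the distributed adaptive controller of Li, Duan, Ren, and Feng keeps the followers in the convex hull of leaders with unknown bounded inputs. The agents are identical, linear, and stabilizable. The graph is fixed and directed, and every follower is reachable from a leader. The followers share an adaptation rate $\tau\geq1$, a leakage $\varphi\in(0,1]$, and a boundary layer width $\kappa\in(0,1]$. Up to constant factors independent of these three parameters, the worst-case ultimate containment error is shown to be
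$$\tau^{-1/2}+\kappa^{1/5}\tau^{-2/5}+\varphi+\kappa^{1/3}\varphi^{2/3}.$$
The last two terms give the order of the worst-case time-averaged error, and the worst-case ultimate gain has order $1+(\kappa/\varphi)^{1/3}$. The first two terms are caused by recurrent bursts. In particular, the residual set originally stated for this controller, which shrinks to a point with $\varphi$ and $\kappa$, is incorrect. The worst-case error tends to zero if and only if $\tau\to\infty$ and $\varphi\to0$, regardless of $\kappa$. The bounds follow from a scalar balance equation that governs a class of adaptive controllers. When the leakage is removed, the error converges to zero and the gains grow at the sharp worst-case rate $t^{1/3}$.}

\vskip 0.6cm

\section{Introduction}

In the containment control problem, a group of followers uses local measurements to approach the convex hull of several leaders \cite{ji,meng,mei}. The problem is harder when the leaders maneuver, because the followers must reject inputs that they cannot measure and whose size they may not know.

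For agents with general linear dynamics, Li, Duan, Ren, and Feng \cite{ldrf} proposed a continuous adaptive controller that needs no knowledge of the graph or of the leaders' input bounds. It has three scalar parameters: an adaptation rate $\tau$, a leakage $\varphi$ (the $\sigma$-modification of \cite{ik}), and a boundary layer width $\kappa$. For undirected follower graphs, Theorem 3 of \cite{ldrf} shows that the containment error is ultimately bounded. It also states that, for small $\tau\varphi$, the error converges to a ball of radius $O(\sqrt{\varphi+\kappa})$. This leads to the rule that $\varphi$ and $\kappa$ should be small, with no role for $\tau$ in the accuracy. A closely related controller is studied in \cite{ldl}, where a second bound, of order $\sqrt{(\varphi+\kappa)/\min\{1,\tau\varphi\}}$, is also obtained.

Later works handle directed graphs by changing the controller. State-dependent gains are inserted in \cite{lwdr,ld,lv}. Nondecreasing gains with dead zones are used in \cite{nlss,ssn} to achieve a prescribed level of disagreement. A two-layer design in \cite{nkm} gives asymptotic containment of the command signals. For a single plant, it is well known that adaptive laws can burst \cite{hsu,tsakalis} and that leakage naturally yields mean-square estimates \cite{is}. A residual error proportional to the inverse square root of the adaptation rate is obtained in \cite{ro} for a projection-based law, and is shown there to be sharp in a special case. To our knowledge, matching upper and lower bounds have not been given for networks with leaky adaptive gains.

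In this paper, we ask how large the error of the controller of \cite{ldrf} really is, and which parameters determine it. We assume a fixed directed graph in which every follower is reachable from a leader, a common bound on the leaders' inputs, and common parameters for the followers.

There are three contributions. First, we find the exact orders of the worst-case ultimate error, the time-averaged error, and the ultimate gain, uniformly over $\tau\geq1$ and $\varphi,\kappa\in(0,1]$. The lower bound disproves the residual set of \cite{ldrf}, and the upper bound shows that $\kappa$ need not be small. Second, the bounds hold on directed graphs for the unmodified controller. Directed graphs were left as a future topic in \cite{ldrf}. Third, we prove the bounds for a class of controllers, for which the orders can be read from one scalar equation. The agent dynamics and the graph affect only the constants.

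Section 2 collects the preliminaries. Section 3 formulates the problem and introduces the balance equation. Section 4 proves the general bounds, and Section 5 applies them to the controller of \cite{ldrf}. Section 6 gives an explicit counterexample, and Section 7 concludes the paper.

\section{Mathematical Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\otimes$ for the Kronecker product, $\mathbf 1$ for the vector of ones, and $r_+=\max\{r,0\}$. We set $\mathrm{sgn}\,0=0$. The time average of $y$ is $\langle y\rangle_T=\frac1T\int_0^Ty(t)\,dt$. The relation $X\asymp Y$ means that $X/Y$ lies between two positive constants, whose dependence is specified in each case. Differential inequalities concern locally absolutely continuous functions and hold almost everywhere. Recall that the derivative of such a function vanishes almost everywhere on each of its level sets.

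\subsection{Graph Theory}

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$ without loops. Put $a_{ij}=1$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. The Laplacian has entries $\mathcal L_{ii}=\sum_ja_{ij}$ and $\mathcal L_{ij}=-a_{ij}$ for $i\neq j$. The nodes in $\mathcal F=\{1,\dots,M\}$ are followers. The nodes in $\mathcal R=\{M+1,\dots,N\}$ are leaders and have no incoming edges. Thus
$$\mathcal L=\begin{bmatrix}\mathcal L_1&\mathcal L_2\\0&0\end{bmatrix},\qquad \mathcal L_1\in\mathbf R^{M\times M}.$$

{\bf Assumption 1}. Every follower can be reached from some leader by a directed path.

\medskip
{\bf Lemma 1} \cite{meng,mei}. Under Assumption 1, $\mathcal L_1$ is a nonsingular $M$-matrix, so $\mathcal L_1^{-1}$ is entrywise nonnegative. The matrix $-\mathcal L_1^{-1}\mathcal L_2$ is entrywise nonnegative and has unit row sums.

\medskip
In particular, the vector $q$ defined by $q^T\mathcal L_1=\mathbf 1^T$ has positive entries.

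\section{Problem Formulation and the Balance Equation}

The agents are described by
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\quad u_i\in\mathbf R^p,\quad i=1,\dots,N.
\end{equation}

{\bf Assumption 2}. The pair $(A,B)$ is stabilizable and $B\neq0$. The leaders' inputs are arbitrary measurable functions with $\|u_k(t)\|\leq\gamma$, $k\in\mathcal R$, where $\gamma>0$.

\medskip
As in \cite{ldrf}, stabilizability allows us to fix $P>0$ with
\begin{equation}\label{lmi}
AP+PA^T-2BB^T<0.
\end{equation}
Define $e_i=\sum_ja_{ij}(x_i-x_j)$ and $s_i=B^TP^{-1}e_i$ for $i\in\mathcal F$. Let $x_f$ and $x_l$ be the stacked states of the followers and the leaders. The containment error is
$$\xi=x_f+(\mathcal L_1^{-1}\mathcal L_2\otimes I_n)x_l,$$
and the stacked vector of the $e_i$ equals $(\mathcal L_1\otimes I_n)\xi$. By Lemma 1, the distance from $x_i$ to the leaders' convex hull is at most $\|\xi_i\|$.

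We consider controllers of the form
\begin{equation}\label{ctrl}
u_i=-f(d_i,\|s_i\|)\frac{s_i}{\|s_i\|},\qquad
\dot d_i=\tau\big(-\varphi d_i+h(\|s_i\|)\big),\qquad i\in\mathcal F,
\end{equation}
where $\tau>0$, $\varphi\geq0$, $d_i(0)\geq0$, and $u_i=0$ when $s_i=0$. The gains $d_i$ remain nonnegative. The adaptive controller of \cite{ldrf}, with common parameters and the gain matrices prescribed there, is the case
\begin{equation}\label{orig}
f(d,r)=dr+\min\{d,\ d^2r/\kappa\},\qquad h(r)=r+r^2.
\end{equation}
These functions satisfy the following assumption for every $\kappa>0$.

\medskip
{\bf Assumption 3}. The functions $f:[0,\infty)^2\to[0,\infty)$ and $h:[0,\infty)\to[0,\infty)$ are locally Lipschitz, nondecreasing in each argument, and positive when all arguments are positive. Moreover, $f(d,0)=0$ and, for all $\lambda\geq1$,
\begin{gather*}
\lambda h(r)\leq h(\lambda r)\leq\lambda^2h(r),\\
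f(\lambda d,\lambda r)\geq\lambda f(d,r),\qquad f(d,\lambda r)\leq\lambda f(d,r),\qquad f(\lambda d,r)\leq\lambda^2f(d,r).
\end{gather*}

Under Assumption 3, $h$ is strictly increasing, $h(0)=0$, and $h(r)/r$ is nondecreasing. The pair $(\xi,d)$ obeys a time-invariant, locally Lipschitz system driven by the leaders' inputs. Our objective is to estimate
\begin{align*}
E&=\sup\limsup_{t\to\infty}\|\xi(t)\|,&
E_{\rm co}&=\sup\limsup_{t\to\infty}\max_{i\in\mathcal F}\mathrm{dist}\big(x_i,\mathrm{co}\{x_k:k\in\mathcal R\}\big),\\
J&=\sup\limsup_{T\to\infty}\langle h(\|\xi\|)\rangle_T,&
D&=\sup\limsup_{t\to\infty}\max_{i\in\mathcal F}d_i(t).
\end{align*}
Each supremum is over all initial conditions and all leader inputs allowed by Assumption 2. Note that $E_{\rm co}\leq E$.

We may assume that $B$ has full column rank and that
$$G\triangleq B^TP^{-1}B=\mathrm{diag}(g_1,\dots,g_p)>0.$$
Indeed, let the columns of $U$ be orthonormal eigenvectors of $B^TP^{-1}B$ spanning $\mathrm{Im}\,B^T$. Replacing $B,u_i,s_i$ by $BU,U^Tu_i,U^Ts_i$ preserves \dref{agent}--\dref{ctrl} and the set of possible trajectories. Throughout, $w$ is a fixed vector in $\mathrm{Im}\,B^T$ with $\|w\|=\gamma$. Unless stated otherwise, $c$ and $C$, with or without subscripts, are positive constants depending only on $A$, $B$, $P$, and $\mathcal G$. Those without subscripts may change from line to line.

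The following observation motivates the balance equation. An input of size $v$ moves the error through a distance $r$ in a time of about $r/v$. During this time, a gain starting from zero reaches about $h(r)\min\{\tau r/v,1/\varphi\}$. The control effort then available is
$$\Phi(r,v)=f\big(h(r)\min\{\tau r/v,\,1/\varphi\},\ r\big),$$
where $1/0=\infty$. For $v>0$, we define $\eps(v)$, and also $\bar\eps(v)$ when $\varphi>0$, by
\begin{equation}\label{bal}
\Phi(\eps(v),v)=v,\qquad f\big(h(\bar\eps(v))/\varphi,\ \bar\eps(v)\big)=v.
\end{equation}
The second equation is the first one with $\tau=\infty$.

\medskip
{\bf Lemma 2}. Under Assumption 3, each equation in \dref{bal} has a unique positive solution. The function $\eps$ is nondecreasing and $\eps(\lambda v)\leq\lambda\eps(v)$ for $\lambda\geq1$. The same holds for $\bar\eps$, and $\bar\eps\leq\eps$.

{\bf Proof.} The function $\Phi$ is continuous, positive for $r>0$, and nonincreasing in $v$. For $\lambda\geq1$, Assumption 3 gives
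$$\Phi(\lambda r,v)\geq\Phi(\lambda r,\lambda v)\geq\lambda\Phi(r,v).$$
Hence $\Phi(\cdot,v)$ is an increasing bijection of $(0,\infty)$. The relations $\Phi(\eps(v),\lambda v)\leq\lambda v\leq\Phi(\lambda\eps(v),\lambda v)$ then give $\eps(v)\leq\eps(\lambda v)\leq\lambda\eps(v)$. The same argument applies with $\tau=\infty$, which can only increase $\Phi$. \hfill$\blacksquare$

\section{Bounds for General Adaptive Containment Controllers}

\subsection{Upper Bound on the Ultimate Error}

The first lemma uses only that $u_i$ is a nonpositive multiple of $s_i$. It combines two classical tools, the regular form of sliding mode control \cite{es} and weighted $\ell_1$ Lyapunov functions for diagonally dominant systems \cite{willems}.

\medskip
{\bf Lemma 3}. Suppose that Assumptions 1--3 hold. There are seminorms $W(\xi)$, $Z(\xi)$ and constants $a,\omega>0$ and $b,C_0\geq1$, all depending only on $A,B,P,\mathcal G$, such that
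\begin{equation}\label{equiv}
W\leq\max_i\|s_i\|\leq C_0W,\qquad \max_i\|s_i\|+Z\leq C_0\|\xi\|,\qquad \|\xi\|\leq C_0(W+Z).
\end{equation}
Along every solution, with $\mu(t)=\max_{k\in\mathcal R}\|u_k(t)\|$,
\begin{align}
\dot Z&\leq-aZ+C_0W,\label{dZ}\\
\dot W&\leq\omega\Big[C_0(\mu+\|\xi\|)-\sum_{i\in\mathcal F}\|u_i\|\Big].\label{dW}
\end{align}
Every solution exists for all $t\geq0$. If $\mu\equiv0$ and $\|u_i\|\geq b\|s_i\|$ for all $i\in\mathcal F$ and all $t\geq0$, then $\xi\to0$.

{\bf Proof.} Let $\Pi=I-BG^{-1}B^TP^{-1}$ and $z_i=\Pi e_i$. Then $e_i=z_i+BG^{-1}s_i$ and $B^TP^{-1}z_i=0$. Denote the $m$-th entry of $s_i$ by $s_{im}$, and set
$$W=\omega\sum_{i=1}^M\sum_{m=1}^p\frac{q_i|s_{im}|}{g_m},\qquad
Z=\Big(\sum_{i=1}^Mz_i^TP^{-1}z_i\Big)^{1/2}.$$
Since $\mathcal L_1$ is invertible, \dref{equiv} holds for small $\omega$ and large $C_0$.

We have $\dot e_i=Ae_i+B\sum_{j=1}^N\mathcal L_{ij}u_j$. From $\Pi B=0$ and $z_i^TP^{-1}\Pi=z_i^TP^{-1}$, we get
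$$Z\dot Z=\sum_{i=1}^Mz_i^TP^{-1}A(z_i+BG^{-1}s_i).$$
By \dref{lmi}, the form $z^TP^{-1}Az$ is negative definite on the kernel of $B^TP^{-1}$. Thus $Z\dot Z\leq-aZ^2+CZW$, which gives \dref{dZ} after enlarging $C_0$.

Next, let $\sigma_{im}=\mathrm{sgn}\,s_{im}$. Because $G$ is diagonal,
$$\frac{\dot W}{\omega}=\sum_{i,m}q_i\sigma_{im}\Big[(G^{-1}B^TP^{-1}Ae_i)_m+\sum_{j=1}^N\mathcal L_{ij}u_{jm}\Big].$$
The terms containing $e_i$ or a leader's input total at most $C(\mu+\|\xi\|)$. For $j\in\mathcal F$, we have $\sigma_{jm}u_{jm}=-|u_{jm}|$. Therefore
$$\sum_{i=1}^Mq_i\sigma_{im}\mathcal L_{ij}u_{jm}
\leq-\Big(q_j\mathcal L_{jj}-\sum_{i\in\mathcal F\setminus\{j\}}q_i|\mathcal L_{ij}|\Big)|u_{jm}|=-|u_{jm}|,$$
where the equality uses $q^T\mathcal L_1=\mathbf1^T$. Since $\sum_m|u_{jm}|\geq\|u_j\|$, this proves \dref{dW}.

It follows that $\frac d{dt}(W+Z)\leq C(\gamma+W+Z)$. So $\xi$ is bounded on finite intervals, and hence so are $d_i$, $u_i$, and $x_i$. This proves global existence.

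Finally, let $\eta=(\omega C_0^2+1)/a$ and $b=C_0^2+(\eta C_0+1)/\omega$. Under the last hypothesis of the lemma, $\sum_i\|u_i\|\geq bW$. Then \dref{equiv}--\dref{dW} give $\frac d{dt}(W+\eta Z)\leq-(W+Z)$, so $\xi\to0$. \hfill$\blacksquare$

\medskip
The next Lyapunov function penalizes a gain only when it is too small. Its gain-dependent part is therefore bounded a priori.

\medskip
{\bf Lemma 4}. Suppose that Assumptions 1--3 hold and that $C_0(\gamma+\|\xi\|)\leq v$ on a time interval. Let $\Delta,\delta>0$ satisfy $f(\Delta,\delta)\geq2v$, and define
\begin{equation}\label{V}
V=\frac1{\omega v}\int_0^Wh(r)\,dr+\frac2\tau\sum_{i=1}^M(\Delta-d_i)_+.
\end{equation}
Then, on that interval,
\begin{equation}\label{dV}
\dot V\leq-h(W)+2h(\delta)+2M\varphi\Delta.
\end{equation}

{\bf Proof.} By \dref{ctrl} and \dref{dW}, we have $\dot V\leq S+2M\varphi\Delta$, where
$$S=h(W)\Big(1-\frac1v\sum_{i\in\mathcal F}\|u_i\|\Big)-2\sum_{i:\,d_i<\Delta}h(\|s_i\|).$$
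Choose $j$ with $\|s_j\|\geq W$. There are three cases.

i) If $W\leq\delta$, then $S\leq h(W)\leq-h(W)+2h(\delta)$.

ii) If $W>\delta$ and $d_j\geq\Delta$, then $\|u_j\|\geq f(\Delta,\delta)\geq2v$, so $S\leq-h(W)$.

iii) If $W>\delta$ and $d_j<\Delta$, then $S\leq h(W)-2h(\|s_j\|)\leq-h(W)$. \hfill$\blacksquare$

\medskip
{\bf Theorem 1}. Suppose that Assumptions 1--3 hold and $\varphi\geq0$. There are constants $c_0,C>0$, depending only on $A,B,P,\mathcal G$, with the following property. If $R\geq1$ satisfies
\begin{equation}\label{small}
\eps(R\gamma)\leq c_0R\gamma,
\end{equation}
then every solution obeys $\sup_{t\geq0}\|\xi(t)\|\leq C(\|\xi(0)\|+\eps(R\gamma))$, and
$$E\leq C\eps(R\gamma)\leq CR\,\eps(\gamma).$$

{\bf Proof.} First suppose that $C_0(\gamma+\|\xi\|)\leq v$ on an interval starting at $t_0$. Write $\eps=\eps(v)$ and take
$$\delta=2\eps,\qquad\Delta=2h(\eps)\min\{\tau\eps/v,1/\varphi\}.$$
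Then $f(\Delta,\delta)\geq2\Phi(\eps,v)=2v$, and Lemma 4 gives $\dot V\leq-h(W)+(8+4M)h(\eps)$. Hence
\begin{equation}\label{dec}
\dot V\leq-h(\eps)\quad\text{whenever}\quad W\geq r_0\triangleq(9+4M)\eps.
\end{equation}
The second term of \dref{V} lies between $0$ and $2M\Delta/\tau\leq4M\eps h(\eps)/v$.

Let $r_1=\max\{W(t_0),r_0\}$. If $W(t)>r_1$, let $t'$ be the last time in $[t_0,t]$ at which $W=r_1$. By \dref{dec}, $V(t)\leq V(t')$, so
$$\frac{h(\eps)}{\omega v}\big(W(t)-r_1\big)\leq\frac{4M\eps h(\eps)}v.$$
Consequently, on the whole interval,
\begin{equation}\label{Wsup}
W(t)\leq\max\{W(t_0),r_0\}+4M\omega\,\eps(v).
\end{equation}
If the interval is unbounded, \dref{dec} and $V\geq0$ force $W\leq r_0$ at some time. Restarting \dref{Wsup} there gives
\begin{equation}\label{Wlim}
\limsup_{t\to\infty}W(t)\leq C\eps(v).
\end{equation}

We now remove the assumed bound on $\xi$. For $X\geq0$, put $v_X=C_0(2R\gamma+X)$. Lemma 2 and \dref{small} yield
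$$\eps(v_X)\leq C_0\Big(2+\frac X{R\gamma}\Big)\eps(R\gamma)\leq2C_0\eps(R\gamma)+C_0c_0X.$$
Take $X=\max_{[0,T]}\|\xi\|$ and apply \dref{Wsup} on $[0,T]$ with $v=v_X$. By \dref{dZ}, we have $Z\leq Z(0)+(C_0/a)\max_{[0,T]}W$ on this interval. Thus \dref{equiv} gives
$$X\leq C\big(\|\xi(0)\|+\eps(R\gamma)+c_0X\big),$$
with $C$ independent of $c_0$ and $T$. Choosing $c_0\leq1/(2C)$ proves the first assertion.

Now take $X=\limsup_{t\to\infty}\|\xi\|<\infty$. Then $C_0(\gamma+\|\xi\|)\leq v_X$ for large $t$. From \dref{Wlim}, \dref{dZ}, and \dref{equiv}, we obtain $X\leq C(\eps(R\gamma)+c_0X)$. Decreasing $c_0$ if necessary gives $X\leq2C\eps(R\gamma)$. The last inequality of the theorem follows from Lemma 2. \hfill$\blacksquare$

\medskip
{\bf Remark 1}. Condition \dref{small} holds for some $R$ whenever $\eps(v)/v\to0$ as $v\to\infty$. Section 5 shows that this is always true for \dref{orig}. The number $R$ appears only in the analysis, so the followers need not know it.

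\subsection{Lower Bound on the Ultimate Error}

Suppose that all leaders apply the input $w$ on $[t_0,t_0+T]$. By Lemma 1, $\dot\xi_i=A\xi_i+B(u_i-w)$ there. Multiplying by a left inverse of $B$ and integrating gives, for every $i\in\mathcal F$,
\begin{equation}\label{key}
\gamma T\leq\int_{t_0}^{t_0+T}\|u_i\|\,dt+C_1\Big(\|\xi(t_0)\|+\|\xi(t_0+T)\|+\int_{t_0}^{t_0+T}\|\xi\|\,dt\Big).
\end{equation}
To produce a burst, the leaders apply zero input until a gain has leaked away, and then apply $w$. When $A$ is unstable, the gains need not tend to zero during the first phase. The proof shows that at least one of them nevertheless becomes small enough.

\medskip
{\bf Theorem 2}. Suppose that Assumptions 1--3 hold and $\varphi>0$. For every initial condition, there is a piecewise constant input, common to all leaders and with values in $\{0,w\}$, such that
$$\limsup_{t\to\infty}\|\xi(t)\|\geq c\min\{\eps(\gamma),\gamma\}.$$
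Here $c>0$ depends only on $A,B,P,\mathcal G$. Moreover, $E_{\rm co}\geq cM^{-1/2}\min\{\eps(\gamma),\gamma\}$.

{\bf Proof.} Write $\eps=\eps(\gamma)$ and set
$$\theta=\min\Big\{\frac1{7C_1},\frac1{8b}\Big\},\quad
\delta=\theta\min\{\eps,\gamma\},\quad T=\frac{7C_1\delta}\gamma,\quad
\Delta=h(\delta)\min\{\tau T,1/\varphi\}.$$
Then $T\leq\min\{1,\eps/\gamma\}$, $\delta\leq\theta\eps$, and $h(\delta)\leq\theta h(\eps)$. Assumption 3 gives
\begin{equation}\label{weak}
f(\Delta,\delta)\leq\theta\,\Phi(\eps,\gamma)=\theta\gamma.
\end{equation}

We claim that, from any state, some input of the stated kind achieves $\|\xi\|>\delta/C_0$ in finite time. Suppose that this fails for some state. Under every such input, we then have $\|\xi\|\leq\delta$ and $\|s_i\|\leq\delta$ at all times.

First apply the zero input. There must be a time $t_0$ and a follower $i$ such that
\begin{equation}\label{alt}
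d_i(t_0)\leq\Delta\qquad\text{or}\qquad f(d_i(t_0),\delta)\leq b\delta.
\end{equation}
Otherwise, for all $i$ and $t$,
$$\|u_i\|=f(d_i,\|s_i\|)\geq\frac{\|s_i\|}\delta f(d_i,\delta)\geq b\|s_i\|.$$
Lemma 3 would give $\xi\to0$. Since $\varphi>0$, this implies $d_i\to0$, contradicting $d_i>\Delta$.

Now apply $w$ on $[t_0,t_0+T]$. On this interval, the adaptive law gives
$$d_i(t)\leq d_i(t_0)+\frac{1-e^{-\tau\varphi T}}\varphi h(\delta)\leq d_i(t_0)+\Delta\leq2\max\{d_i(t_0),\Delta\}.$$
By \dref{weak}, \dref{alt}, and $f(2d,r)\leq4f(d,r)$, it follows that
$$\|u_i\|\leq4\max\{\theta\gamma,b\delta\}\leq4b\theta\gamma\leq\gamma/2.$$
Then \dref{key} gives $\gamma T/2\leq3C_1\delta$. This contradicts $\gamma T=7C_1\delta$ and proves the claim.

Apply the claim repeatedly, inserting one time unit of zero input after each application. This yields a single input for which $\limsup\|\xi\|\geq\delta/C_0$. If the leaders also have equal initial states, their hull is a point, and its distance from $x_i$ is $\|\xi_i\|$. This gives the bound on $E_{\rm co}$. \hfill$\blacksquare$

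\subsection{Time-Averaged Error and Coupling Gains}

The bursts do not affect the order of the time-averaged error or of the gains. Both are determined by $\bar\eps$, which does not involve $\tau$.

\medskip
{\bf Theorem 3}. Suppose that Assumptions 1--3 and \dref{small} hold and $\varphi>0$. Let $\bar\eps=\bar\eps(\gamma)$ and $\bar d=h(\bar\eps)/\varphi$. Then
$$J\asymp h(\bar\eps),\qquad D\asymp\bar d,$$
with constants depending only on $A,B,P,\mathcal G$, and $R$. Both lower bounds are realized, from every initial condition, when all leaders apply the constant input $w$.

{\bf Proof.} In this proof, constants may also depend on $R$. Note that $f(\bar d,\bar\eps)=\gamma$, and that $\bar\eps\leq\eps(R\gamma)\leq C\gamma$. By Theorem 1, there is a constant $\lambda\geq1$ such that every solution satisfies $C_0(\gamma+\|\xi\|)\leq\lambda\gamma$ for large $t$. Apply Lemma 4 with $v=\lambda\gamma$, $\Delta=2\lambda\bar d$, and $\delta=2\lambda\bar\eps$. For large $t$,
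\begin{equation}\label{dV2}
\dot V\leq-h(W)+C_2h(\bar\eps),\qquad C_2=8\lambda^2+4M\lambda.
\end{equation}

i) {\it Upper bound on $J$.} Averaging \dref{dV2} gives $\limsup_T\langle h(W)\rangle_T\leq C_2h(\bar\eps)$. By \dref{dZ},
$$\frac d{dt}\int_0^Z\frac{h(r)}r\,dr\leq-\frac a2h(Z)+\frac a2h(2C_0W/a).$$
Indeed, the term $C_0Wh(Z)/Z$ is at most $\frac a2h(Z)$ if $Z\geq2C_0W/a$. Otherwise, it is at most $\frac a2h(2C_0W/a)$, because $h(r)/r$ is nondecreasing. Averaging this inequality and using $h(\|\xi\|)\leq4C_0^2(h(W)+h(Z))$, we obtain
\begin{equation}\label{avg}
\langle h(\|\xi\|)\rangle_T\leq C\langle h(W)\rangle_T+o(1).
\end{equation}
Hence $J\leq Ch(\bar\eps)$.

ii) {\it Upper bound on $D$.} If $\tau\varphi\bar\eps\geq\gamma$, then $\Phi(\bar\eps,\gamma)=\gamma$, so $\eps(\gamma)=\bar\eps$. Theorem 1 and the adaptive law give $D\leq h(C\bar\eps)/\varphi\leq C\bar d$.

Suppose instead that $\tau\varphi\bar\eps<\gamma$. When $W\leq(C_2+1)\bar\eps$, we have
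$$V\leq C\Big(\frac{\bar\eps h(\bar\eps)}\gamma+\frac{\bar d}\tau\Big)\leq\frac{C_3\bar d}\tau.$$
When $W>(C_2+1)\bar\eps$, \dref{dV2} gives $\dot V\leq-h(\bar\eps)$. Thus $V\leq C_3\bar d/\tau$ for all large $t$. Let $Y_i=d_i+C_0^2\tau V$. Since $h(\|s_i\|)\leq C_0^2h(W)$, \dref{dV2} yields, for large $t$,
$$\dot Y_i\leq-\tau\varphi d_i+C_0^2C_2\tau\varphi\bar d\leq-\tau\varphi\big[Y_i-C_0^2(C_2+C_3)\bar d\,\big].$$
As $d_i\leq Y_i$, we again get $D\leq C\bar d$.

iii) {\it Lower bounds.} Let all leaders apply $w$, and put $\chi=d_1/\bar d+h(\|\xi\|)/h(\bar\eps)$. We show that, for large $t$ and all $\theta\in(0,1)$,
\begin{equation}\label{chi}
\|u_1\|+\|\xi\|\leq C\gamma(\theta+\theta^{-2}\chi),
\end{equation}
with $C$ independent of $\theta$. If $\chi\leq\theta^2$, then $d_1\leq\theta\bar d$ and $h(\|\xi\|)\leq\theta^2h(\bar\eps)\leq h(\theta\bar\eps)$. Hence
$$\|\xi\|\leq\theta\bar\eps,\qquad\|u_1\|\leq f(\theta\bar d,C_0\theta\bar\eps)\leq C_0\theta\gamma.$$
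If $\chi>\theta^2$, we use $\|\xi\|\leq\bar\eps(1+\chi)$ and part ii) to get
$$\|u_1\|\leq f\big(C\bar d,C_0\bar\eps(1+\chi)\big)\leq C\gamma(1+\chi),\qquad 1+\chi\leq2\theta^{-2}\chi.$$
Since $\bar\eps\leq C\gamma$, \dref{chi} holds in both cases.

As $\xi$ is bounded, \dref{key} and \dref{chi} give $1\leq C(\theta+\theta^{-2}\liminf_T\langle\chi\rangle_T)$. Fixing a small $\theta$ shows that $\liminf_T\langle\chi\rangle_T\geq c$. Averaging the adaptive law gives
\begin{equation}\label{davg}
\varphi\langle d_i\rangle_T=\langle h(\|s_i\|)\rangle_T+o(1).
\end{equation}
Therefore $\langle\chi\rangle_T\leq(1+C_0^2)\langle h(\|\xi\|)\rangle_T/h(\bar\eps)+o(1)$, and so $\liminf_T\langle h(\|\xi\|)\rangle_T\geq ch(\bar\eps)$. Finally, \dref{avg}, \dref{davg}, and $h(W)\leq\sum_ih(\|s_i\|)$ give $\liminf_T\sum_i\langle d_i\rangle_T\geq c\bar d$. These two estimates prove the lower bounds. \hfill$\blacksquare$

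\section{The Adaptive Boundary Layer Controller}

\subsection{Positive Leakage}

We return to the controller of \cite{ldrf}. Let $\bar E=\sup\limsup_{T\to\infty}\langle\|\xi\|\rangle_T$, with the supremum taken as in Section 3.

\medskip
{\bf Theorem 4}. Suppose that Assumptions 1 and 2 hold, and consider the controller \dref{ctrl}, \dref{orig}. Then $E$ and $D$ are finite for all $\tau,\varphi,\kappa>0$. For $\tau\geq1$ and $\varphi,\kappa\in(0,1]$,
\begin{align}
E\asymp E_{\rm co}&\asymp\tau^{-1/2}+\kappa^{1/5}\tau^{-2/5}+\varphi+\kappa^{1/3}\varphi^{2/3},\label{main}\\
\bar E&\asymp\varphi+\kappa^{1/3}\varphi^{2/3},\label{main2}\\
D&\asymp1+(\kappa/\varphi)^{1/3},\label{main3}
\end{align}
with constants depending only on $A,B,P,\mathcal G$, and $\gamma$.

{\bf Proof.} Since $f(d,r)\geq dr$ and $h(r)\geq r^2$, we have $\Phi(r,v)\geq\min\{\tau r^4/v,r^3/\varphi\}$. Hence
\begin{equation}\label{sub}
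\eps(v)\leq\max\{(v^2/\tau)^{1/4},(v\varphi)^{1/3}\}.
\end{equation}
Thus \dref{small} holds for large $R$, and $E,D<\infty$ by Theorems 1 and 3.

Now let $\tau\geq1$ and $\varphi,\kappa\in(0,1]$. By \dref{sub}, $R$ can be chosen to depend only on $c_0$ and $\gamma$. Lemma 2 gives $\eps(\gamma)\asymp\eps(1)$ and $\bar\eps(\gamma)\asymp\bar\eps(1)$. Also, $\eps(1)\leq1$ by \dref{sub}, so $\min\{\eps(\gamma),\gamma\}\asymp\eps(1)$. Theorems 1 and 2 therefore give $E\asymp E_{\rm co}\asymp\eps(1)$.

To evaluate $\eps(1)$, let $0<r\leq1$. Then $r\leq h(r)\leq2r$. Considering $d\leq1$ and $d>1$ separately shows that $dr\leq r+\min\{d,d^2r/\kappa\}$. It follows that
$$\Phi_0(r)\leq\Phi(r,1)\leq r+8\Phi_0(r),\qquad
\Phi_0(r)\triangleq\min\Big\{\tau r^2,\ \frac{\tau^2r^5}\kappa,\ \frac r\varphi,\ \frac{r^3}{\kappa\varphi^2}\Big\}.$$
The equation $\Phi_0(\rho)=1$ has the solution
$$\rho=\max\{\tau^{-1/2},\ \kappa^{1/5}\tau^{-2/5},\ \varphi,\ \kappa^{1/3}\varphi^{2/3}\}\leq1.$$
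Since $\Phi_0(\rho/9)\leq1/9$, we have $\Phi(\rho/9,1)\leq1\leq\Phi(\rho,1)$. Thus $\rho/9\leq\eps(1)\leq\rho$, which proves \dref{main}.

The same calculation without the two terms containing $\tau$ gives $\bar\eps(1)\asymp\varphi+\kappa^{1/3}\varphi^{2/3}$. Both $E$ and $\bar\eps(\gamma)$ are bounded uniformly in the parameters. Hence $J\asymp\bar E$ and $h(\bar\eps(\gamma))\asymp\bar\eps(1)$. Theorem 3 now gives \dref{main2} and \dref{main3}. \hfill$\blacksquare$

\medskip
{\bf Remark 2}. Fix $\tau\geq1$ and let $\varphi,\kappa\to0$. The radius of the residual set $\mathcal D_2$ in Theorem 3 of \cite{ldrf} tends to zero, whereas \dref{main} stays of order $\tau^{-1/2}$. Convergence to $\mathcal D_2$ therefore fails for small $\varphi$ and $\kappa$, for every stabilizable pair with $B\neq0$ and every graph admitted in \cite{ldrf}. The argument there shows that a Lyapunov function of $(\xi,d)$ decreases while $\xi\notin\mathcal D_2$. However, that function can increase while $\xi\in\mathcal D_2$, as the gains leak away, and $\xi$ can then leave the set again. The same inference is made in Theorem 3(ii) of \cite{ldl}. The ultimate boundedness statements of both papers are not affected.

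\medskip
{\bf Remark 3}. In the range of Theorem 4, a worst-case error of order at most $\rho\in(0,1]$ is obtained if and only if, up to constant factors,
$$\tau\geq\max\{\rho^{-2},\ \kappa^{1/2}\rho^{-5/2}\},\qquad
\varphi\leq\min\{\rho,\ \kappa^{-1/2}\rho^{3/2}\}.$$
Any accuracy can thus be reached with $\kappa=1$, because the effective layer width $\kappa/d_i$ shrinks as the gain grows. The price is the larger gain in \dref{main3}. By comparison, the bound $\sqrt{(\varphi+\kappa)/\min\{1,\tau\varphi\}}$, which the method of \cite[Theorem 3(i)]{ldl} gives on undirected graphs, never falls below $\sqrt\kappa$.

\medskip
{\bf Remark 4}. The common quadratic law $f(d,r)=dr$, $h(r)=r^2$ also satisfies Assumption 3, and \dref{sub} is then an equality. For $\tau\geq1$ and $\varphi\in(0,1]$, Theorems 1--3 give $E\asymp\tau^{-1/4}+\varphi^{1/3}$, a mean-square error $J\asymp\varphi^{2/3}$, and $D\asymp\varphi^{-1/3}$.

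\subsection{Zero Leakage}

It is observed in \cite{ldl} that the gains drift when the leakage is removed. We determine the rate of this drift and show that the error then vanishes. Thus $E$ is discontinuous at $\varphi=0$.

\medskip
{\bf Theorem 5}. Suppose that Assumptions 1 and 2 hold, and consider \dref{ctrl}, \dref{orig} with $\varphi=0$ and $\tau,\kappa>0$. Every solution satisfies $\xi(t)\to0$ and $d_i(t)=O(t^{1/3})$ as $t\to\infty$. If all leaders apply the constant input $w$, then
$$\liminf_{t\to\infty}\frac{d_i(t)^3}t\geq3\kappa\tau\gamma,\qquad i\in\mathcal F.$$

{\bf Proof.} Inequality \dref{sub} remains valid for $\varphi=0$, so $\xi$ is bounded by Theorem 1. Fix $v\geq C_0(\gamma+\sup_t\|\xi\|)$. For $\delta>0$, let $\Delta=\max\{2v,\sqrt{2v\kappa/\delta}\}$. Then $f(\Delta,\delta)\geq2v$, and Lemma 4 gives
\begin{equation}\label{dV3}
\dot V\leq-h(W)+2h(\delta),\qquad t\geq0.
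\end{equation}
Hence $\dot V\leq-h(\delta)$ when $W\geq3\delta$, so $W\leq3\delta$ at arbitrarily large times.

Consider a passage of $W$ from $3\delta$ to $4\delta$ during which $W\geq3\delta$. The first term of \dref{V} rises by at least $\delta h(\delta)/(\omega v)$, so the second term falls by at least this amount. The second term is nonnegative and nonincreasing, since $\dot d_i\geq0$. Only finitely many such passages can therefore occur, and $\limsup W\leq4\delta$. As $\delta$ is arbitrary, $W\to0$. Then \dref{dZ} and \dref{equiv} give $\xi\to0$.

Integrating \dref{dV3} and the adaptive law gives
$$d_i(t)\leq d_i(0)+\tau C_0^2\big(V(0)+2h(\delta)t\big)=O\big(1+\delta^{-1/2}+h(\delta)t\big),$$
where the implied constant is independent of $\delta$ and $t$. Choosing $\delta=t^{-2/3}$ for $t\geq1$ proves $d_i(t)=O(t^{1/3})$.

Finally, $\|u_i\|\leq(d_i+d_i^2/\kappa)\|s_i\|\leq(d_i+d_i^2/\kappa)\dot d_i/\tau$. Under the constant input $w$, \dref{key} and $\xi\to0$ give
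$$\gamma t\leq\frac{d_i(t)^2}{2\tau}+\frac{d_i(t)^3}{3\kappa\tau}+o(t).$$
Since $d_i(t)^2=o(t)$, the last assertion follows. \hfill$\blacksquare$

\section{An Illustrative Example}

The bursts can be checked by hand in the smallest network. Take one follower and one leader, with $A=0$, $B=P=1$, and $\tau=\gamma=1$. Let $\varphi,\kappa>0$ be arbitrary. Under \dref{orig},
$$\dot\xi=-f(d,|\xi|)\,\mathrm{sgn}\,\xi-u_2,\qquad\dot d=-\varphi d+|\xi|+\xi^2.$$

When $u_2=0$, $|\xi|$ is nonincreasing. A positive limit of $|\xi|$ would give a positive limit of $d$, and hence of $f(d,|\xi|)$, which is impossible. Thus $(\xi,d)\to(0,0)$.

Starting from $(0,0)$ with $u_2=-1$, we have $0\leq\xi\leq t$ and $d\leq t^2/2+t^3/3$. Since $f(d,\xi)\leq d(1+\xi)$,
$$\xi(t)\geq t-\frac{t^3}6-\frac{5t^4}{24}-\frac{t^5}{15},\qquad\text{so}\qquad\xi(3/4)>0.59.$$
By continuous dependence on the initial state, a pulse of length $3/4$ after a sufficiently long rest always gives $\xi>0.59$. Alternating rests and pulses yields $\limsup|\xi|\geq0.59$ for every $\varphi,\kappa>0$.

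For $\varphi<2$, the set $\mathcal D_2$ of \cite{ldrf} with the admissible choice $\beta=1$ is contained in $\{\xi:\xi^2\leq(2\varphi+\kappa/2)/(2-\varphi)\}$. For $\varphi=\kappa=0.01$, convergence to this set would imply $\limsup|\xi|<0.12$.

\section{Conclusion}

We have determined the worst-case orders of the ultimate error, the time-averaged error, and the coupling gains of the adaptive containment controller of \cite{ldrf}. The results hold for common parameters $\tau\geq1$ and $\varphi,\kappa\in(0,1]$, on every fixed directed graph in which each follower is reachable from a leader. Small leakage makes the error small on average, but fast adaptation is also necessary to keep it small at all large times. The boundary layer need not be thin. The dependence of the constants on the size of the network, and sharp bounds for followers with different parameters, remain to be found.

\end{document}
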